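# The K-sat problem with the worst signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute, to leading order at large clause density α, the ground state energy of 3-SAT when the triples of variables are random and the negations are chosen in the worst possible way. The energy per variable is α/8 − (e+o(1))√α. The constant e is the ground state constant of a Gaussian spin glass, and it is smaller than the one found by Leuzzi and Parisi for random negations. With N variables, the spin glass loses its magnetic field for 1 ≪ α ≪ N, and also its two-spin couplings for N ≪ α ≪ N²/log N. For α ≫ N² one has e = 0. The first two results hold for every Boolean constraint of fixed arity.

## 1 Introduction

Overconstrained random satisfiability is described by a mean field spin glass. Leuzzi and Parisi [1] found with the replica method that the ground state energy density of random 3-SAT is α/8 − e₀√α + o(√α), with e₀ ≈ 0.3334. Panchenko [2] proved the formula, adapting the treatment of Max-Cut by Dembo, Montanari and Sen [3]. Jones, Marwaha, Sandhu and Shi [4] extended it to all Boolean constraints with random negations. They left open what remains true when the negations are not random.

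The model with a random hypergraph and adversarial negations has been studied from the point of view of approximation algorithms [5, 6]. For triangle-free instances with arbitrary negations, Barak et al. [7] obtain a gain of order √α over a random assignment, with a constant that is not sharp. For Max-Cut on locally tree-like regular graphs, the Parisi constant is reached in [8] by a local algorithm, under a no-overlap-gap hypothesis. Here we determine the sharp worst-case constant on random hypergraphs, with no hypothesis on the replica symmetry breaking.

Fix K ≥ 2 and a cost f: {±1}^K → [0,1], with Fourier expansion f(x) = Σ_S f̂_S Π_{a∈S} x_a. For K-SAT, f(x) = Π_a (1−x_a)/2. Draw m = αN independent uniform K-tuples i_t of distinct sites of {1,…,N}. Given signs ε_t ∈ {±1}^K, the Hamiltonian on Σ = {±1}^N is

$$\mathcal H(\sigma)=\sum_{t=1}^m f(\epsilon_{t,1}\sigma_{i_{t,1}},\dots,\epsilon_{t,K}\sigma_{i_{t,K}}).$$

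The signs are chosen after all the tuples are known. We define the rescaled worst-case gain e^w by

$$\frac1N\max_{\epsilon}\min_\sigma\mathcal H(\sigma)=\alpha\hat f_\emptyset-e^{\rm w}\sqrt\alpha .$$

Averaging over σ shows that e^w ≥ 0.

Let R(σ,τ) = σ·τ/N. For a polynomial ξ with nonnegative coefficients, let G be the centered Gaussian field on Σ with covariance Nξ(R), and put P(ξ) = lim N⁻¹ E max G. The limit exists and is given by the Parisi formula [9]. Set

$$\xi_j(q)=\sum_{|S|>j}\hat f_S^{\,2}\,q^{|S|},\qquad e_j=P(\xi_j).$$

Random signs give the constant e₀ [2, 4]. We write a ≪ b for a/b → 0.

**Theorem.** *Fix K and f, and let N → ∞ with α = α(N). The following hold in probability.*

*(a) If j ≥ 1 and α ≫ N^{j−1}, then e^w ≤ e_j + o(1).*

*(b) If 1 ≪ α ≪ N, then e^w → e₁.*

*(c) If N ≪ α ≪ N²/log N, then e^w → e₂.*

Since α may diverge arbitrarily slowly, (b) includes the order of limits of [1], where N → ∞ comes first. Three consequences deserve mention.

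- For 3-SAT the worst case is determined at every diverging density outside two crossover windows:

| signs | density | constant | value |
|---|---|---|---|
| random [1, 2] | large α | P(3q+3q²+q³)/8 | ≈ 0.3334 |
| worst | 1 ≪ α ≪ N | P(3q²+q³)/8 | between 0.269 and 0.288 |
| worst | N ≪ α ≪ N²/log N | P(q³)/8 | ≈ 0.144 |
| worst | α ≫ N² | 0 | 0 |

- These four constants are distinct, so the range in (b) cannot be extended to α ≫ N. Indeed, the Sudakov–Fernique inequality gives e₁ ≤ (√3/2)e₀ and P(q²/2)/√8 ≤ e₁ ≤ 2e₂. Greedy assignment gives P(q²/2) ≥ (2/3)√(2/π), so e₁ > 0.18, whereas e₂ ≤ √(2 log 2)/8 < 0.15. The decimals in the table use the numerical values P(q²/2) ≈ 0.7632 and P(q³/2) ≈ 0.8132 [10].

- For 1 ≪ α ≪ N, the adversary can remove the random magnetic field and, at leading order, nothing else.

The difficult part is the lower bound. There are 2^{Km} choices of signs, while bounded differences give only e^{−O(N)} for a deviation of the relevant size. We therefore reveal the adversary's clauses in random order and split the energy into a martingale and a drift. The martingale behaves like a spin glass (Section 2). Its low-lying states can be changed slightly so that their correlations become very small (Section 4), and the drift then has no effect (Section 5). Section 3 constructs the worst signs.

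Throughout, C denotes constants independent of N and α, |·| is the Euclidean norm, and Av is a uniform average. We write σ_I = Π_{i∈I} σ_i and ε_S = Π_{a∈S} ε_a. Given j and a signed clause c = (i,ε), put

$$\theta_c(\sigma)=-\sum_{|S|>j}\hat f_S\prod_{a\in S}\epsilon_a\sigma_{i_a}.$$

## 2 The Gaussian Formalism

In this section G has covariance Nξ_j(R), and α → ∞. Note that |ξ_j(q)| ≤ |q|^{j+1} on [−1,1].

### 2.1 Comparison with a martingale

Call Ψ: ℝ^Σ → ℝ *regular* if, for each order from 1 to 4, the sum of the absolute values of its partial derivatives of that order is bounded, uniformly in the point and in N.

Coordinates are regular, and so are fixed linear combinations of regular functions. If the Ψ_ω are regular with a common bound, then so is log ∫ exp(Ψ_ω) dω. Indeed, its derivatives are finite sums of tensor products of averages of tensor products of derivatives of the Ψ_ω. If Ψ is regular and ψ is smooth with bounded derivatives, then Nψ(Ψ/N) is regular.

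The following is a form of Lindeberg's principle (compare [11]).

**Lemma 1.** *Let X₁,…,X_m ∈ ℝ^Σ be martingale differences for a filtration (ℱ_t), with coordinates bounded by C. Suppose that*

$$\Delta:=\frac1m\sum_t E\max_{\sigma,\tau}\Big|E[X_t(\sigma)X_t(\tau)\mid\mathcal F_{t-1}]-\xi_j(R(\sigma,\tau))\Big|\to0 .$$

*Put X = α^{−1/2} Σ_t X_t. Then EΨ(X) = EΨ(G) + o(N) for every regular Ψ, and E max X = N(e_j + o(1)).*

*Proof.* Let U(s,x) = EΨ(x + √s G). Then

$$\partial_sU=\frac N2\sum_{\sigma,\tau}\xi_j(R(\sigma,\tau))\,\partial_\sigma\partial_\tau U,\qquad |\partial_s^2U|\le CN^2 .$$

Put s_t = 1 − t/m and x_t = α^{−1/2}(X₁+…+X_t). Expand both U(s_t,x_t) and U(s_{t−1},x_{t−1}) around (s_t,x_{t−1}). The term linear in X_t has mean zero. The quadratic term cancels the time derivative up to the covariance error. The remainders are O(α^{−3/2}). Summing over t gives

$$|E\Psi(X)-E\Psi(G)|\le CN(\Delta+\alpha^{-1/2}).$$

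For the last claim take Ψ(x) = μ⁻¹ log Σ_σ e^{μx(σ)}, which is within N log 2/μ of the maximum, and let μ → ∞ after N. ∎

### 2.2 Two replicas with correlated disorder

Fix μ ≥ 1 and κ > 0, and let Y be an independent copy of G. To each x ∈ ℝ^Σ we associate the averaged Gibbs measure

$$\nu_x(\sigma)=E_Y\frac{e^{\mu(x+\kappa Y)(\sigma)}}{\sum_\tau e^{\mu(x+\kappa Y)(\tau)}} .$$

The Gibbs average of x + κY is within N log 2/μ of its maximum. Also E max(x+κY) ≥ max x and E max Y ≤ 2N. Hence

$$\sum_\sigma\nu_x(\sigma)x(\sigma)\ge\max x-N(\mu^{-1}+2\kappa).\tag{1}$$

We measure the correlations of a probability ν on Σ by

$$\Phi_\nu(\lambda)=\sum_{\sigma,\tau}\nu(\sigma)\nu(\tau)\prod_i(1+\lambda\sigma_i\tau_i)=\sum_{I}\lambda^{|I|}(E_\nu\sigma_I)^2 .$$

**Lemma 2.** *Let j ∈ {1,2}. There are constants A and b > 1, depending on μ and κ, with b = 3 if j = 2, such that the following holds. For X as in Lemma 1 and each fixed λ ∈ (0,1), with probability tending to one,*

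$$\log\Phi_{\nu_X}(\lambda)\le A\lambda^bN.\tag{2}$$

The proof begins like Chatterjee's proof of disorder chaos [12], with a differential inequality of Latała's type and log-convexity. For j = 2 we iterate the argument to reach the exponent 3.

*Proof.* Take two Gaussian fields with covariance vNξ_j(R) and cross-covariance rvNξ_j(R), where v = μ²(1+κ²). Sample σ¹, σ² from the Gibbs measure of the first and τ¹, τ² from that of the second. Write E_r for the total expectation, R_{kl} = R(σ^k,τ^l) and R = R₁₁. Gaussian integration by parts gives

$$\partial_rE_rF(R)=vN\,E_r\big[F(R)\big(\xi_j(R_{11})-\xi_j(R_{12})-\xi_j(R_{21})+\xi_j(R_{22})\big)\big].\tag{3}$$

The four overlaps have the same law. At r = 0, gauge symmetry makes σ¹ and τ¹ independent and uniform.

Call r *good* if E_{r′} exp(cNR²) ≤ C for all r′ ≤ r and all N, with some c, C > 0. Let φ(r,c) = E_r exp(cNR²). By (3) and Hölder's inequality, ∂_rφ ≤ 4v∂_cφ for c ≥ 0. Therefore φ(r, 1/4 − 4vr) ≤ φ(0,1/4) ≤ √2 for r ≤ r₀ = 1/(32v). So r₀ is good.

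Now put

$$F_\lambda=\prod_i(1+\lambda\sigma^1_i\tau^1_i)=(1-\lambda^2)^{N/2}e^{NR\,\mathrm{artanh}\,\lambda},\qquad \Phi(r,\lambda)=E_rF_\lambda .$$

Expanding the Gibbs average of each σ_I in Hermite polynomials shows that Φ is a power series in r and λ with nonnegative coefficients. For λ ∈ [0,1] we have Φ(0,λ) = 1 ≤ Φ(r,λ) and Φ(1,λ) ≤ e^{λN}.

Suppose that r is good. Since F_λ ≤ e^{λNR}, we have E_rF_λ² ≤ C exp(Cλ²N). Tilt the measure by F_λ/Φ. By Cauchy–Schwarz, the tilted probability that |R_{kl}| > t is at most C exp(Cλ²N − cNt²/2). The tilted mean of |R_{kl}|^{j+1} is thus at most C(λ^{j+1} + 1/N). The same holds for all r′ ≤ r. Integrating (3) gives

$$\log\Phi(r,\lambda)\le C(\lambda^{j+1}N+1).\tag{4}$$

For 0 < s ≤ 1, Hölder's inequality for the power series gives

$$\Phi(r^s,\lambda_0^s\lambda_1^{1-s})\le\Phi(r,\lambda_0)^s\,\Phi(1,\lambda_1)^{1-s}.$$

Choosing λ₁ = λ₀^{j+1}, we obtain

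$$\log\Phi(r^s,\lambda)\le C(\lambda^bN+1),\qquad b=\frac{j+1}{j+1-js}>1.\tag{5}$$

For j = 1 this gives an exponent b > 1 at every correlation below 1.

For j = 2 take s = 3/4, so that b = 2 in (5). For r′ ≤ r^{3/4} we have Φ(r′,λ) ≤ Φ(r^{3/4},|λ|). It follows that E_{r′}e^{tNR} ≤ C exp(Ct²N) for |t| ≤ 1/2. For larger |t| the same bound follows from |R| ≤ 1. Thus r^{3/4} is good. By iteration every r < 1 is good, and (4) gives the exponent 3.

Finally, EΦ_{ν_G}(λ) = Φ(1/(1+κ²),λ). Markov's inequality proves (2) with G in place of X. The function Ψ(x) = log Φ_{ν_x}(λ) is regular by the rules of Section 2.1. Applying Lemma 1 to Nψ(Ψ/N), with ψ a smooth step, transfers (2) to X with A+1 in place of A. ∎

## 3 The Balanced Signs

We prove part (a). Since m ≫ N^j, we can choose η → 0 with η²m ≫ N^j.

Assign the signs clause by clause. For each set S of positions with 1 ≤ |S| ≤ j and each tuple i_S of sites, let B(S,i_S) be the sum of ε_S over the earlier clauses that have these sites in these positions. If the next clause has sites i, give it signs ε with probability

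$$2^{-K}\Big(1-\eta\sum_{1\le|S|\le j}\operatorname{sgn}B(S,i_S)\;\epsilon_S\Big).$$

Given the past and i, the mean of ε_S is −η sgn B(S,i_S) if 1 ≤ |S| ≤ j. It is zero if |S| > j.

The θ_{c_t} are therefore martingale differences, with conditional covariance ξ_j(R) + O(η + 1/N). By Lemma 1,

$$E\max_\sigma\sum_t\theta_{c_t}(\sigma)=\sqrt{mN}\,(e_j+o(1)).$$

For the remaining terms, fix S and condition on the hypergraph. The counters B(S,i_S) are then independent walks with symmetric laws and drift η towards zero. One step from B to B′ satisfies

$$E[\cosh\eta B'\mid B]\le(\cosh\eta-\eta\sinh\eta)\cosh\eta B+\eta\sinh\eta .$$

The first factor is at most 1 − η²/2. Hence E cosh ηB ≤ C and EB² ≤ C/η² at all times. Conditioning on the absolute values of the counters and using Hoeffding's inequality, we get

$$E\max_\sigma\Big|\sum_{i_S}B(S,i_S)\prod_{a\in S}\sigma_{i_a}\Big|\le C\sqrt{N\cdot N^j/\eta^2}=o(\sqrt{mN}).$$

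Thus Ee^w ≤ e_j + o(1).

Changing one tuple changes √(mN)e^w by at most 1, so Var e^w ≤ 1/N. This proves (a). It also reduces (b) and (c) to lower bounds on Ee^w.

## 4 The Removal of Correlations

Estimate (2) holds on the exponential scale. This is why it survives the comparison of Lemma 1, but it is far too weak to control the drift directly. We now show that flipping a small fraction of the spins turns it into exact identities and polynomial bounds. Put α₁ = N and α₂ = N²/log N.

**Proposition 3.** *Let j, A, b be as in Lemma 2, and let δ > 0. There are λ ∈ (0,1) and C′ with the following property for all large N. Suppose that log Φ_ν(l) ≤ Al^bN for l = λ and l = λ². Then σ ∼ ν can be coupled with σ′ ∈ Σ so that E‖σ−σ′‖₁ ≤ δN and*

$$E\sigma'_I=0\quad(1\le|I|\le j),\qquad \operatorname{Av}_{|I|=p}\,(E\sigma'_I)^2\le C'/\alpha_j\quad(j<p\le K).\tag{6}$$

Let g be a standard Gaussian vector in ℝ^N and Q = [−1,1]^N. We write x ≼ L if Eφ(x) ≤ Eφ(Lg) for every convex φ. This forces Ex = 0. The relation is preserved by conditional expectations and linear contractions. If x ≼ L and x′ ≼ L′, then x + x′ ≼ L + L′. A uniform element of Σ satisfies it with L = √(π/2). We enlarge the probability space whenever necessary.

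**Lemma 4.** *If x̃ ≼ L and z is a random point of Q, there is a random x ∈ Q with x ≼ L and E|x−z|² ≤ 2E|x̃−z|².*

*Proof.* We use duality, as in the theory of weak transport costs [13]. Let h be the odd function equal to u − u²/4 on [0,2] and to 1 on [2,∞). It is 1-Lipschitz. For real u and z ∈ [−1,1],

$$\min_{|x|\le1}\big[\tfrac12(x-z)^2+ux\big]\le h(u)z-\tfrac14h(u)^2\le h(u)\tilde x+(z-\tilde x)^2 .$$

The first inequality is checked directly at z = ±1. It extends to the interval because its left side is convex in z. The second holds for every real x̃.

Let φ be convex and Lipschitz, with Legendre transform φ*. The minimax theorem gives

$$\min_{x\in Q}\big[\tfrac12|x-z|^2+\varphi(x)\big]\le|z-\tilde x|^2+\sup_u\Big[\sum_ih(u_i)\tilde x_i-\varphi^*(u)\Big].$$

The supremum is convex in x̃, so replacing x̃ by Lg can only increase its mean. By Sudakov–Fernique, so can replacing h(u_i) by u_i afterwards. Its mean is therefore at most Eφ(Lg).

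Apply the minimax theorem again, on the compact convex set of laws of (z,x) on Q² with the given first marginal. We obtain a single coupling such that, for all these φ,

$$\tfrac12E|x-z|^2+E\varphi(x)-E\varphi(Lg)\le E|z-\tilde x|^2 .$$

Taking φ = 0 gives the distance bound. Taking large multiples of φ, and then monotone limits, gives x ≼ L. ∎

**Lemma 5.** *Let x ∈ Q and x ≼ L. Let M_p be the average of (E x_{i₁}⋯x_{i_p})² over all p-tuples. Then M_p ≤ L²/N for p ≥ 2, and M_p ≤ C(L) N⁻² log N for p ≥ 3.*

*Proof.* With an independent copy x′ we have M_p = E(x·x′/N)^p. Conditioning on x′ gives M_p ≤ M₂ ≤ L²/N for p ≥ 2, and M_p ≤ M₄ ≤ 3L⁴/N² for p ≥ 4.

For p = 3, put T_i = E[x_i xxᵀ] and F² = Σ_i tr T_i² = N³M₃. Assume F > 0, and define

$$W=\Big(I+\frac N{F^2}\sum_iT_i^2\Big)^{1/2},\qquad A_i=W^{-1}T_iW^{-1}.$$

Then tr W² = 2N. Since W⁻² ≤ I, we also have ‖Σ A_i²‖ ≤ F²/N.

The matrix Khintchine inequality [14] states that E‖Σ g_iA_i‖² ≤ C log N ‖Σ A_i²‖ for symmetric N×N matrices. Combining it with Cauchy–Schwarz and x ≼ L,

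$$F^2=E\sum_ix_i\,x^{T}T_ix\le\big(E|Wx|^4\big)^{1/2}\Big(E\big\|\sum_ix_iA_i\big\|^2\Big)^{1/2}\le CL^3F\sqrt{N\log N}.$$

Hence F² ≤ CL⁶N log N. ∎

To prove Proposition 3, it now suffices to find x ∈ Q with E‖x−σ‖₁ ≤ δN and x ≼ L, where L is independent of N. For j = 2 we also need Ex_ix_k = 0 for i ≠ k. We then draw the σ′_i independently with means x_i, which preserves the multilinear moments and the mean ℓ¹ distance from σ.

### 4.1 One step: the magnetizations

Obtain y from σ by independent flips, with E[y_i | σ] = √λ σ_i. Put a_i = E[y_i | y₁,…,y_{i−1}]. By Jensen's inequality, the relative entropy of y with respect to the uniform law is at most log Φ_ν(λ). The chain rule and Pinsker's inequality give

$$E|a|^2\le2A\lambda^bN.\tag{7}$$

We use Marton's coupling [15]. If y_i = sgn a_i, flip y_i with probability |a_i|/(1+|a_i|). Otherwise keep it. The resulting vector u is uniform on Σ, and |E[u_i − y_i | y]| ≤ 2|a_i|.

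Hence x̃ = λ^{−1/2}E[u | σ] satisfies x̃ ≼ L with L² = π/(2λ), and E|x̃−σ|² ≤ 8Aλ^{b−1}N. Lemma 4 gives

$$x^{(0)}\in Q,\qquad x^{(0)}\preccurlyeq L,\qquad E|x^{(0)}-\sigma|^2\le16A\lambda^{b-1}N.\tag{8}$$

Since b > 1, a small λ proves the proposition for j = 1.

### 4.2 Two steps: the pair correlations

Now b = 3. We first bring the covariance matrix below the identity, and then cancel its off-diagonal entries.

Let d(x) be the L² distance of a random vector x from the set {v : Evvᵀ ≤ I}. If the s_k² are the eigenvalues of Exxᵀ, the singular value decomposition gives d(x)² = Σ_k (s_k−1)₊².

Construct y and a as above, with l = λ² in place of λ. The coordinates of y − a are orthogonal, with variances at most 1. So (7) gives d(y)² ≤ 2Al³N. On the other hand, Eyyᵀ = I + l(Eσσᵀ − I), and concavity of the square root gives d(y) ≥ l·d(σ). Thus d(σ)² ≤ 2Aλ²N. By (8),

$$d(x^{(0)})^2\le\gamma_0N,\qquad\gamma_0=36A\lambda^2 .$$

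We take λ so small that γ₀ is small and L² ≤ γ₀^{−5/8}.

Suppose that x ∈ Q, x ≼ L and d(x)² ≤ γN, with γ ≤ γ₀. Let D have the eigenvectors of Exxᵀ and the eigenvalues (1 − 1/s_k)₊. Then tr D² ≤ γN and E|Dx|² ≤ γN. The set J = {i : (D²)_{ii} ≤ γ^{3/4}} misses at most γ^{1/4}N sites. Put

$$\tilde x=\frac{1_J\,(I-D)x}{1+\gamma^{1/32}},$$

where 1_J sets the coordinates outside J to zero. Then x̃ ≼ L and d(x̃) = 0.

For i ∈ J, the variable (Dx)_i is dominated in convex order by a centered Gaussian of variance L²γ^{3/4} ≤ γ^{1/8}. Therefore, for small γ₀,

$$E\operatorname{dist}(\tilde x,Q)^2\le N\,E\big(\gamma^{1/16}|g_1|-\gamma^{1/32}\big)_+^2\le\gamma N/100 .$$

Apply Lemma 4 with z the point of Q nearest to x̃. It gives x′ ∈ Q with x′ ≼ L and

$$d(x')^2\le E|x'-\tilde x|^2\le\gamma N/4,\qquad E|x'-x|^2\le C\gamma^{1/16}N .$$

We iterate, starting from x⁽⁰⁾, with γ = 4⁻ⁿγ₀ at step n. The iterates converge in L² to a vector x with

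$$x\in Q,\qquad x\preccurlyeq L,\qquad Exx^T\le I,\qquad E|x-\sigma|^2\le\zeta^4N,$$

where ζ = ζ(λ) → 0 as λ → 0.

Put Γ = I − Exxᵀ. Then 0 ≤ Γ ≤ I and tr Γ ≤ 2ζ²N. At most 2ζN sites have Γ_{ii} > ζ. We set these coordinates of x to zero and work on the other sites.

We cancel the remaining correlations with Krivine's sine device [16]. Let t = ζ^{−1/2}, and let V have unit diagonal and off-diagonal entries sin(tΓ_{ik}). By Schur's inequality, the n-th entrywise power of Γ has norm at most ζ^{n−1}. Expanding the sine gives ‖V − I − tΓ‖ ≤ C√ζ. Hence I/2 ≤ V ≤ (t+2)I.

Let Z be an independent centered Gaussian vector with covariance V. Put w = ω sgn Z, with ω² = π/(2t). The arcsine formula gives Ew_iw_k = Γ_{ik} for i ≠ k. Thus (x+w)/(1+ω) lies in Q and has uncorrelated coordinates. For small λ, its mean ℓ¹ distance from σ is at most δN.

It remains to check that w ≼ C, with C independent of N. Write Z = Z′ + g/√2 with independent Gaussian summands. Given Z′, the vector w − E[w | Z′] has independent, centered, bounded coordinates, so it is ≼ C.

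The vector E[w | Z′] is a centered Lipschitz function F(g) of a standard Gaussian vector, with Lipschitz constant independent of N. The Maurey–Pisier inequality [17] states that

$$E\varphi(F(g)-EF(g))\le E\varphi\big(\tfrac\pi2\nabla F(g)\,g'\big)$$

for convex φ and an independent copy g′. So this vector is ≼ C as well. Proposition 3 is proved. ∎

## 5 The Arbitrary Signs

Let j ∈ {1,2} and 1 ≪ α ≪ α_j. We show that Ee^w ≥ e_j − o(1), which completes the proof of the Theorem. Densities and norms ‖·‖₂ refer to the uniform measure on signed clauses.

Let c₁,…,c_n be a random sequence of signed clauses, and let p_t be the conditional density of c_t given its predecessors. The relative entropy of the sequence with respect to the uniform law is 𝒟 = Σ_t E log p_t(c_t). The negative part of each logarithm has mean at most 1. Hence, for Λ > 1,

$$E\,\#\{t:p_t(c_t)>\Lambda\}\le\frac{\mathcal D+n}{\log\Lambda}.\tag{9}$$

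### 5.1 Small sets of clauses

The adversary can use some of the signs to announce later clauses exactly. The following lemma disposes of such predictable clauses.

**Lemma 6.** *With probability at least 1 − 2e^{−N}, the hypergraph has the following property. For every n, every set of n of its clauses and every choice of their signs, there is a function d with ‖d‖₂ ≤ C and*

$$\max_\sigma\Big|\sum_{c\text{ in the set}}\theta_c(\sigma)-m\operatorname{Av}_c\,d(c)\theta_c(\sigma)\Big|\le C\sqrt{nN}.$$

*Proof.* For N ≤ n ≤ m put Λ_n = (e³2^K m/n)^{3/2}. Call a sequence of n signed clauses *reducible* if one can delete at most 3n/4 of its terms so that the sum of the remaining θ_c is uniformly within C₁√(nN) of n Av_c d(c)θ_c, for some d with ‖d‖₂² ≤ Λ_n.

We claim that the irreducible sequences form a fraction less than (eΛ_n^{−2/3})ⁿ of all sequences. Suppose not. Take a uniformly random irreducible sequence, and delete the terms with p_t(c_t) > Λ_n. By (9), their mean number is at most 2n/3. With probability at least 1/9 there are at most 3n/4 of them.

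The remaining sum has compensator n Av_c d(c)θ_c, where d = n⁻¹Σ_t p_t 1{p_t ≤ Λ_n}, so that ‖d‖₂² ≤ Λ_n. For large C₁, Azuma's inequality and a union bound over σ show that the martingale part is uniformly at most C₁√(nN) with probability above 8/9. So some irreducible sequence is reducible. This contradiction proves the claim.

There are at most (em/n)ⁿ sets of n clauses, each with 2^{Kn} choices of signs. The probability that one of the resulting sequences is irreducible is thus at most e^{−n}. Summing over n ≥ N gives at most 2e^{−N}.

Outside this event, reduce the given set, then its deleted part, and so on, until fewer than N clauses remain. The sizes n_r decrease geometrically. The errors, including the last remainder, add up to at most C√(nN). The norm of the total density is at most

$$\sum_r\frac{n_r}m\sqrt{\Lambda_{n_r}}=C\sum_r(n_r/m)^{1/4}\le C.\qquad∎$$

### 5.2 The martingale

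For each hypergraph fix worst signs, and list the signed clauses in uniformly random order as c₁,…,c_m. This sequence is exchangeable, and its tuples are independent and uniform. In particular 𝒟 ≤ mK log 2.

We also draw independent uniform auxiliary signs s_t ∈ {±1}^K. Let ℱ_t be generated by the first t pairs (c_r,s_r).

Choose Λ → ∞ with Λ ≤ log log N and Λα ≪ α_j. Put ℓ_t = 1{p_t(c_t) ≤ Λ}. By (9),

$$E\sum_t(1-\ell_t)=o(m).\tag{10}$$

Define

$$\Delta_t=\sup_{x^1,\dots,x^K\in Q}\Big|E\Big[\prod_ax^a_{i_{t,a}}\Bigm|\mathcal F_{t-1}\Big]-\prod_a\operatorname{Av}_ix^a_i\Big|.$$

By exchangeability, the conditional law of i_t is the conditional mean of the empirical law of i_t,…,i_m. Hoeffding's inequality over the 2^{KN} extreme points gives EΔ_t ≤ C√(N/(m−t+1)) + C/N. Thus

$$\sum_tE\Delta_t=o(m).\tag{11}$$

This controls the covariance of each monomial of θ with itself. Different monomials of the same clause can still be correlated through the signs. We remove these correlations using a weak regularity partition [18].

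For U ⊂ {1,…,K}, consider the function on {1,…,N}^K given by

$$i\mapsto N^K\,E\big[\ell_t\,\epsilon_{t,U}\,1\{i_t=i\}\mid\mathcal F_{t-1}\big].$$

It is bounded by 2Λ. As long as it has correlation above 1/Λ with a tensor product of sign vectors, subtract its projection on that product. Each step lowers its mean square by at least Λ⁻², so there are at most 4Λ⁴ steps.

The sign vectors used for all U generate an ℱ_{t−1}-measurable partition of the sites into at most exp(CΛ⁴) = o(N) classes. The subtracted functions are constant on products of classes. Hence, if x¹,…,x^K ∈ 5Q and one of them sums to zero on every class,

$$\Big|E\Big[\ell_t\,\epsilon_{t,U}\prod_ax^a_{i_{t,a}}\Bigm|\mathcal F_{t-1}\Big]\Big|\le5^K/\Lambda.\tag{12}$$

Let Π_t be the projection that averages over each class. Put σ⁺ = σ and σ⁻ = σ − 2Π_tσ, and define

$$\tilde\theta_t(\sigma)=-\sum_{|S|>j}\hat f_S\prod_{a\in S}\epsilon_{t,a}\,\sigma^{s_{t,a}}_{i_{t,a}},\qquad X_t=\ell_t\tilde\theta_t-E[\ell_t\tilde\theta_t\mid\mathcal F_{t-1}].$$

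We claim that the X_t satisfy the hypothesis of Lemma 1. Expand θ̃_t(σ)θ̃_t(τ) over pairs S, T, and average over s_t.

- A position in S∩T contributes the vector with coordinates (σ_i⁺τ_i⁺ + σ_i⁻τ_i⁻)/2. It lies in 5Q. Its average is R(σ,τ), because σ ↦ σ⁻ is an orthogonal reflection.
- A position in exactly one of S and T contributes σ − Π_tσ or τ − Π_tτ. These vectors sum to zero on every class.

By (12), the terms with S ≠ T are O(1/Λ), and so is E[ℓ_tθ̃_t(σ) | ℱ_{t−1}]. The terms with S = T give ξ_j(R), with an error at most C(Δ_t + E[1−ℓ_t | ℱ_{t−1}]). The claim follows from (10) and (11).

### 5.3 The ground state energy

Fix μ, κ and δ > 0. Given ℱ_m, sample σ from ν_X, where X = α^{−1/2}Σ_t X_t. By (1) and Lemma 1,

$$E\sum_tX_t(\sigma)\ge\sqrt{mN}\,\big(e_j-\mu^{-1}-2\kappa-o(1)\big).\tag{13}$$

By Lemma 2, with probability 1 − o(1) we can apply Proposition 3 to ν_X and obtain σ′. Otherwise we take σ′ uniform. In both cases (6) holds conditionally on ℱ_m, and E‖σ−σ′‖₁ ≤ (δ+o(1))N.

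By (6), the matrix E[σ′σ′ᵀ | ℱ_m] has Frobenius norm O(√N). Since Π_t has rank o(N), it follows that E|Π_tσ′|² = o(N). Hence, uniformly in t,

$$E\|\Pi_t\sigma\|_1\le(\delta+o(1))N.\tag{14}$$

Also by (6), the monomials of ℋ of degrees 1 to j have conditional mean zero at σ′. Consequently

$$\sqrt{mN}\,Ee^{\rm w}\ge E\sum_t\theta_{c_t}(\sigma').$$

Put X′_t = ℓ_tθ_{c_t} − E[ℓ_tθ_{c_t} | ℱ_{t−1}]. The sum of the subtracted conditional means is m Av_c d(c)θ_c for a function d with ‖d‖₂² ≤ Λ. Apply Lemma 6 to the clauses with ℓ_t = 0, and add the two densities. Using (10), we obtain

$$\sum_t\theta_{c_t}=\sum_tX'_t+m\operatorname{Av}_c\,d(c)\theta_c+\mathrm{err},$$

where d is ℱ_m-measurable, ‖d‖₂ ≤ C√Λ, and E max|err| = o(√(mN)). The exceptional event of Lemma 6 contributes only O(me^{−N}) to the error.

The middle term is the drift. By Cauchy–Schwarz and (6), its conditional mean at σ′ is at most

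$$m\|d\|_2\sqrt{C'/\alpha_j}=O\big(\sqrt{mN}\sqrt{\Lambda\alpha/\alpha_j}\big)=o(\sqrt{mN})$$

in absolute value.

It remains to compare the two martingales. For fixed τ, τ′ ∈ Σ, put Z_t = X_t(τ) − X′_t(τ′). These are bounded martingale differences, and

$$E[Z_t^2\mid\mathcal F_{t-1}]\le C_K\Big(\frac{\|\Pi_t\tau\|_1+\|\tau-\tau'\|_1}N+\Delta_t\Big),$$

where C_K depends only on K.

Let h = (δα)^{−1/2}, which tends to zero. Since e^z ≤ 1 + z + z² for |z| ≤ 1, the variable exp(hΣZ_t − h²ΣE[Z_t² | ℱ_{t−1}]) has mean at most 1. Summing over the 4^N pairs and using Jensen's inequality gives

$$E\max_{\tau,\tau'}\Big(\sum_tZ_t-h\sum_tE[Z_t^2\mid\mathcal F_{t-1}]\Big)\le\frac{N\log4}h .$$

We evaluate the expression at (τ,τ′) = (σ,σ′) and use (11) and (14):

$$E\sum_t\big(X_t(\sigma)-X'_t(\sigma')\big)\le\big(C_K\sqrt\delta+o(1)\big)\sqrt{mN}.$$

Together with (13), this yields

$$\liminf Ee^{\rm w}\ge e_j-\mu^{-1}-2\kappa-C_K\sqrt\delta .$$

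Since δ > 0, κ > 0 and μ ≥ 1 were arbitrary, lim inf Ee^w ≥ e_j. With the upper bound and the variance bound of Section 3, this proves (b) and (c). ∎

## 6 Conclusions

The spin glass description of overconstrained 3-SAT survives adversarial negations, but the Leuzzi–Parisi constant does not. For 1 ≪ α ≪ N the correct constant is that of the same spin glass in zero field. For N ≪ α ≪ N²/log N it is that of the pure 3-spin model, and for α ≫ N² it vanishes. In each of these ranges the online rule of Section 3 is asymptotically optimal, even compared with an adversary who sees the whole hypergraph.

The lower bounds show that good assignments exist and do not give an efficient algorithm. We have not treated the crossovers α ≍ N and N²/log N ≲ α ≲ N². For K ≥ 4 and 3 ≤ j < K we have proved only the upper bound e_j, which we conjecture to be sharp for N^{j−1} ≪ α ≪ N^j.
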